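# SCORE+ without an eigengap: exponential rate, resonance, and a phase transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** SCORE+ is a spectral method for community detection, proposed by Jin, Ke and Luo for networks whose $K$th signal eigenvalue may be buried in the noise. The known exponential error bounds for SCORE exclude such networks.

We analyze SCORE+ under the degree-corrected block model with no assumption on the signal eigenvalues. Let $s$ be the signal-to-noise ratio defined by the distance between communities, let $\delta$ be the ridge parameter, and let $\rho$ bound the ratio of any two degree parameters. For $K\ge3$ weakly separated communities, the worst-case Hamming error has a phase transition. It is at most $e^{-cs^2}$ when $\rho<2+1/\delta$, and it has exact order $s^{-4}$ when $\rho>2+1/\delta$.

In the first phase, SCORE+ matches an explicit oracle classifier, even if some of its eigenvectors are pure noise. In the second phase, the errors come from a resonance between a weak signal eigenvector and a few high-degree nodes. Discarding the eigenvectors below a data-driven threshold restores the exponential rate for every fixed $\rho$.

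## 1 Introduction

Let $A$ be the adjacency matrix of an undirected network on $n$ nodes, without self edges. The nodes form $K$ disjoint communities $\mathcal C_1,\dots,\mathcal C_K$, and the task is to recover them from $(A,K)$.

SCORE [12] does this by clustering the entry-wise ratios of the leading eigenvectors. Jin, Ke and Luo [13] proved that its error is exponentially small when the $K$th signal eigenvalue is well above the noise. For the remaining case they proposed SCORE+, which makes three changes:

- It replaces $A$ by a regularized Laplacian.
- It weights each eigenvector by its eigenvalue.
- It adds the $(K+1)$th eigenvector when the eigengap is small.

They supported these changes with data and heuristics, and left a deeper analysis open for lack of tools in random matrix theory. The difficulty is that SCORE+ uses eigenvectors at the edge of the noise spectrum, where perturbation theory does not apply. We ask whether the exponential rate survives there.

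### 1.1 The degree-corrected block model (DCBM)

Let $\Pi\in\{0,1\}^{n\times K}$ be the label matrix, let $\Theta=\mathrm{diag}(\theta_1,\dots,\theta_n)$ hold positive degree parameters, and let $P$ be a symmetric $K\times K$ matrix with unit diagonal. In the DCBM, the variables $A_{ij}$, $i<j$, are independent Bernoulli with means $\Omega_{ij}$, where
$$\Omega=\Theta\Pi P\Pi'\Theta .$$

The signal-to-noise ratio (SNR) in [13] is $|\lambda_K|/\sqrt{\lambda_1}$, where $\lambda_k$ is the $k$th largest eigenvalue of $\Omega$ in magnitude. We use instead
$$s_n=\|\theta\|\cdot\min_{a\ne b}\|P(e_a-e_b)\| .$$
Under the conditions below, $s_n\ge c|\lambda_K|/\sqrt{\lambda_1}$, and $s_n$ can be large when $\lambda_K=0$. It is the natural scale for clustering. If all other parameters are revealed, then testing the label of one node between the two closest communities has Kullback–Leibler divergence $O(s_n^2)$. For $s_n\ge1$, no such test has error below $e^{-Cs_n^2}$.

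### 1.2 SCORE+

Let $d_i$ be the degree of node $i$. Given a ridge parameter $\delta\in[0,\infty]$, put $\gamma=\delta/(1+\delta)$, $d=\|\theta\|^2$, and
$$B=\frac{A}{\sqrt d},\qquad h_i=\frac{(1-\gamma)d_i+\gamma d_{\max}}{d},\qquad H=\mathrm{diag}(h_i),\qquad L=H^{-1/2}BH^{-1/2}.$$
Up to a scalar that does not affect the output, $L$ is the Laplacian of [13] with ridge $\delta d_{\max}$. The case $\delta=\infty$ means $\gamma=1$, so no pre-PCA normalization is made.

**SCORE+.** Input: $A$, $K$, $\delta$. Output: a label matrix $\widehat\Pi$.

- *(PCA).* Compute the $M$ eigenpairs $(\hat\lambda_k,\hat\xi_k)$ of $L$ with the largest $|\hat\lambda_k|$.
- *(Post-PCA normalization).* Represent node $i$ by the ratios $\hat\lambda_k\hat\xi_k(i)/[\hat\lambda_1\hat\xi_1(i)]$, $2\le k\le M$.
- *(Clustering).* Return a minimizer of the $k$-means objective with at most $K$ clusters.

In [13], a gap rule selects $M\in\{K,K+1\}$. Our results hold for any data-dependent $M$ between $K$ and a constant $M_0$.

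### 1.3 Contribution of this paper

- We find the exact level of degree heterogeneity at which SCORE+ loses the exponential rate, and its exact worst-case rate beyond that level (Theorem 2.1).
- We show that in the absence of resonance, the error of SCORE+ is trapped between two errors of an oracle classifier (Theorem 2.2). For $\delta=0$ this gives the sharp constant in the exponent, with no eigengap (Corollary 2.1).
- We show that a small change to the algorithm removes the polynomial phase (Theorem 3.1).

The main tool is a sub-Gaussian bound on the entries of eigenvectors of $L$ that need not be separated from the noise spectrum (Theorem 4.1).

### 1.4 Content and notations

Section 2 states the main results. Section 3 explains the resonance and its remedy. Section 4 contains the proofs.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_{\max}$ for the largest entry in modulus. For a matrix $N$, $N_i$ is its $i$th column and $N_{ST}$ is a submatrix. A prime denotes the transpose without conjugation. The constants $c,C>0$ may change from line to line, and $n$ is always large.

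Put $\ell=\log n$ and $\epsilon_n=\ell^3/\sqrt d$. The population quantities $\bar B,\bar h_i,\bar H,\bar L$ are defined as in Section 1.2, with $\Omega$ in place of $A$ and $\bar d_i=\sum_j\Omega_{ij}$ in place of $d_i$. Finally, $X=B-\bar B$.

## 2 SCORE+: exponential rate and phase transition

Fix $K$. For constants $c_0>0$ and $\rho\ge1$, we assume
$$|\mathcal C_a|\ge c_0n,\quad c_0\le P_{ab}\le c_0^{-1},\quad \Omega_{ij}\le1-c_0,\quad \theta_{\max}\le\rho\,\theta_{\min},\quad \|\theta\|^2\ge\log^7n. \tag{2.1}$$
The degrees are then of order $d$, which may range from $\log^7n$ to order $n$, and $\epsilon_n\to0$. The matrix $P$ may be singular. Let $\mathrm{Hamm}$ be the fraction of misclassified nodes, minimized over permutations of the labels.

The hardest networks have $P$ close to the matrix of ones. For $\nu\in(0,1/2]$, let $\mathcal M_n(\rho,\nu,s)$ be the class of DCBMs that satisfy (2.1) with $c_0=1/(2K)$ and
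$$\max_{a,b}|P_{ab}-1|\le\nu,\qquad \theta_{\max}\le\nu,\qquad s_n\ge s .$$

**Theorem 2.1 (Phase transition).** *Fix $K\ge3$, $\delta\in[0,\infty]$ and $\rho\ge1$.*

*(a) If $\rho<2+1/\delta$, there are $\nu,c,C>0$ such that, for all $s\ge C$,*
$$\sup_{\mathcal M_n(\rho,\nu,s)}\mathbb E[\mathrm{Hamm}]\le e^{-cs^2}+o(n^{-3}).$$
*If $s\ge C\sqrt{\log n}$, the clustering is perfect with probability $1-o(n^{-3})$.*

*(b) If $\rho>2+1/\delta$, then for every $\nu\in(0,1/2]$ there are $c,C>0$ such that, for $C\le s\le n^c$ and $n$ divisible by $K$,*
$$c\,s^{-4}\le\sup_{\mathcal M_n(\rho,\nu,s)}\mathbb E[\mathrm{Hamm}]\le C\,s^{-4}.$$

For the recommended value $\delta=0.1$, the boundary is $\rho=12$. Beyond it, SCORE+ can make polynomially many errors even when the SNR is a power of $n$.

We next turn to individual networks. Let $w_i=\theta_i/\bar h_i$, with average $\bar w$. Let $\kappa$ be the ratio of the largest to the smallest value of $\Omega_{ij}(1-\Omega_{ij})/(\theta_i\theta_j)$. We call the model *non-resonant* if one of the following holds for a constant $c_1>0$.

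- **(N1)** For every fixed $t\in(0,1)$ and all large $n$, each node $i$ has at least $c_1tn$ nodes $j$ in its own community with $|\theta_j/\theta_i-1|\le t$.
- **(N2)** $\kappa\max_iw_i\le(2-c_1)\,\bar w$.

Condition (N1) covers every stochastic block model satisfying (2.1). It also covers degree parameters drawn from a density that is supported and bounded below on an interval. Condition (N2) requires the normalized noise variance of each node to be less than twice the average.

To define the oracle, let $\xi_1$ be the Perron vector of $\bar L$, and put
$$x^*=\bar H^{-1/2}\xi_1,\qquad \Phi(y)=\sqrt d\;\bar H^{-1/2}y\,/\,(y'x^*).$$
The vector $v_a=\Phi(\bar B_i)$ is the same for all $i\in\mathcal C_a$. The oracle assigns node $i$ to the $v_a$ nearest to $\Phi(B_i)$. For $i\in\mathcal C_a$ and $b\neq a$, let
$$s_{ab}=\|v_b-v_a\|,\qquad t_{ib}=\langle\Phi(B_i)-v_a,\;v_b-v_a\rangle .$$
Let $\mathrm{Orc}(\varepsilon)$ be the fraction of nodes with $t_{ib}\ge(\tfrac12-\varepsilon)s_{ab}^2$ for some $b\ne a$. Thus $\mathrm{Orc}(0)$ is the error of the oracle.

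**Theorem 2.2 (Oracle equivalence).** *Assume (2.1) and $s_n\ge C$, and put $\iota=s_n^{-1}+\epsilon_n$. With probability $1-o(n^{-3})$, we have $\mathrm{Orc}(1/4)\le e^{-cs_n^2}$ and, for all $\varepsilon\in[C\iota,1/4]$,*
$$\mathrm{Orc}(-\varepsilon)-R\;\le\;\mathrm{Hamm}\;\le\;\mathrm{Orc}(\varepsilon)+R .$$
*If the model is non-resonant, then $R=C\exp(-c\varepsilon^2s_n^2/\iota^2)$. In general, $R$ is this quantity plus $C\varepsilon^{-2}s_n^{-4}$.*

When $s_n\to\infty$ and $\varepsilon=\sqrt\iota$, the non-resonant remainder is eventually smaller than $e^{-Cs_n^2}$ for every $C$. The oracle does not involve $M$, so at this precision the $(K+1)$th eigenvector neither helps nor hurts.

For $i\in\mathcal C_a$, put $p_a(j)=\Omega_{ij}/\bar d_i$. Put also $p(j)=\bar d_j/\sum_l\bar d_l$ and $\chi^2_{ab}=\sum_j[p_a(j)-p_b(j)]^2/p(j)$.

**Corollary 2.1.** *Assume (2.1), $\max_{a,b}|P_{ab}-1|\to0$, $\theta_{\max}\to0$ and $s_n\to\infty$. Then SCORE+ with $\delta=0$ satisfies*
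$$\mathbb E[\mathrm{Hamm}]\le\frac1n\sum_{a=1}^K\sum_{i\in\mathcal C_a}\exp\Big(-(1-o(1))\,\frac{\bar d_i}{8}\min_{b\ne a}\chi^2_{ab}\Big)+o(n^{-3}).$$

Suppose all off-diagonal entries of $P$ equal $b$, and the communities have equal sums of $\theta_i$. The exponent is then $(1+o(1))\theta_i\|\theta\|_1(1-b)^2/(4K)$, which is the minimax exponent of Gao et al. [8], including the constant.

Earlier results on exponential rates or perfect clustering for spectral methods in degree-corrected models require the smallest signal eigenvalue to dominate the noise [2, 13, 16]. So do the entry-wise bounds for the regularized Laplacian in [14].

The closest results without an eigengap concern mixture models. Löffler, Zhang and Zhou [17] proved the optimal exponent for isotropic Gaussian noise, using rotation invariance. For sub-Gaussian noise, Zhang and Zhou [23] either assume a gap or discard the weak singular vectors. Their bound for the unmodified algorithm without a gap corresponds to $s^{-2}$ here. In block models, McSherry [18] and Vu [22] avoid the gap by splitting the sample. Taing and Levin [19] study the surplus eigenvectors of an adjacency matrix when the embedding dimension is too large.

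Theorem 2.1(b) shows that, for the unmodified algorithm, the need for some further condition is real. Our results keep $K$ and $\rho$ fixed, and the least favorable networks we construct are dense. We do not treat the boundary case $\rho=2+1/\delta$.

## 3 Resonance, and a refinement of SCORE+

### 3.1 Rationale underlying the threshold $2+1/\delta$

This subsection is heuristic. Normalize the noise in $L$ so that its bulk spectrum is $[-2,2]$. Let a small fraction $\omega^2$ of the nodes be hubs, with $\rho$ times the ordinary degree. The ridge makes the normalization incomplete, so the noise variance of a hub is larger by the factor
$$r=\frac{1+\delta\rho}{1+\delta}.$$

If $r>2$, that is, if $\rho>2+1/\delta$, the hubs create a band of eigenvalues of width about $\omega$ near $r/\sqrt{r-1}>2$. This threshold and location are familiar from high-degree vertices of sparse random graphs [4, 20].

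Now place a weak signal eigenvalue at distance of order $\omega$ from the band. Its eigenvector stays correlated with the labels, so it enters the $k$-means decision rule with weight of order one. It also puts a constant share of its mass on the hubs, where its entries are inflated by $1/\omega$ and often have the wrong sign. The margin of the decision rule is of order $s^2$. So a constant fraction of the hubs is misclassified once $1/\omega\ge Cs^2$, and the error is $\omega^2\asymp s^{-4}$.

### 3.2 When we should use fewer eigenvectors

Let $\hat\sigma=\max_i\|L_i\|$. *Trimmed SCORE+* keeps only the eigenpairs with $|\hat\lambda_k|\ge3\hat\sigma$ and is otherwise unchanged. Discarding components at the noise level is an idea from [22, 23].

**Theorem 3.1.** *Assume (2.1) and $s_n\ge C$. For trimmed SCORE+, Theorem 2.2 holds with $R=C\exp(-c\varepsilon^2s_n^2/\iota^2)$, without (N1) or (N2). In particular, $\mathrm{Hamm}\le e^{-cs_n^2}$ with probability $1-o(n^{-3})$.*

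## 4 Proofs

A statement holds *w.h.p.* if, for each fixed $D$, its constants can be chosen so that it fails with probability at most $n^{-D}$. Polynomially many such statements may be combined. We use the scalar and matrix Bernstein inequalities [21] and the following facts.

**(F1)** Suppose a symmetric matrix has independent centered entries bounded by $o(\ell^{-1/2})$, and each row's variances sum to at most $\sigma^2\asymp1$. Then its norm is at most $(2+o(1))\sigma$ w.h.p. [15].

**(F2)** Let $y_j$ be independent and centered, with variances at most $v$ and $|y_j|\le b$. Let $N$ be symmetric with zero diagonal. By [9, 11], w.h.p.
$$|y'Ny|\le C\big(v\|N\|_F\,\ell^{1/2}+v\|N\|\,\ell+b\sqrt v\max_j\|N_j\|\,\ell^{3/2}+b^2\|N\|_{\max}\,\ell^2\big).$$

**(F3)** Suppose a symmetric matrix has positive entries within a constant factor of each other. Then so does its Perron vector, and all other eigenvalues are at most $1-c$ times the Perron eigenvalue in modulus. Indeed, subtracting a small multiple of the Perron component leaves a positive matrix with the same Perron vector.

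Put $\sigma^2=\max_i\sum_j\Omega_{ij}/(d\bar h_i\bar h_j)$ and $\lambda_*=2.5\sigma$. We have $\bar h_i\asymp1$ and $\sigma\asymp1$. By (F1) and Bernstein's inequality, w.h.p.
$$\|\bar H^{-1/2}X\bar H^{-1/2}\|\le2.1\sigma,\qquad\|H-\bar H\|\le C\sqrt{\ell/d},\qquad\hat\sigma=(1+o(1))\sigma. \tag{4.1}$$

### 4.1 Analysis of empirical eigenvectors

For $y\in\mathbb R^n$, define the norm
$$\|y\|_\psi=\inf\Big\{t>0:\ \frac1n\sum_i\exp(ny_i^2/t^2)\le2\Big\}.$$
At most $2n\exp(-t^2/\|y\|_\psi^2)$ entries satisfy $\sqrt n|y_i|\ge t$. In particular, $\|y\|_\infty\le C\|y\|_\psi\sqrt{\ell/n}$.

Let $V$ be the range of $\bar H^{-1}\Theta\Pi$. Unit vectors in $V$, or in the range of $\Theta\Pi$, have entries $O(n^{-1/2})$. Put $x_k=H^{-1/2}\hat\xi_k$, so that
$$\hat\lambda_kHx_k=\bar Bx_k+Xx_k. \tag{4.2}$$

Call $k$ *strong* if $|\hat\lambda_k|\ge\lambda_*$, and *weak* otherwise. Set $\bar x_k=\bar H^{-1}\bar Bx_k/\hat\lambda_k$ for strong $k$, and $\bar x_k=0$ for weak $k$. Then $\bar x_k\in V$, and (4.1)–(4.2) give
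$$\|x_k-\bar x_k\|\le C\,\mathrm{err}(\hat\lambda_k),\qquad\text{where }\ \mathrm{err}(\lambda)=(1+|\lambda|)^{-1}+\epsilon_n. \tag{4.3}$$

**Theorem 4.1.** *Assume (2.1). W.h.p., $\|Xv\|_\psi\le C\|v\|$ for all $v\in V$, and*
$$\|X(x_k-\bar x_k)\|_\psi\le C\,\mathrm{err}(\hat\lambda_k)$$
*for all strong $k$. If the model is non-resonant, the last bound also holds for all weak $k\le M_0$.*

The proof takes the rest of this subsection. We start with two reductions.

First, replace $d_{\max}$ in $H$ by a fixed integer within $C\sqrt{d\ell}$ of $\bar d_{\max}$. A union bound over these integers recovers the actual $H$. For $|S|\le2\ell$ and $T=S^c$, let $H^S=\mathbb E[H\mid A_{TT}]$. For $j\in T$,
$$(H-H^S)_{jj}=(1-\gamma)d^{-1/2}\sum_{i\in S}X_{ij}.$$
These numbers are at most $2\ell/d$ in modulus, and w.h.p. their moduli sum to at most $C\ell$. The entries on $S$ are $O(\sqrt{\ell/d})$ w.h.p. Hence, w.h.p.,
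$$\|H^S-\bar H\|\le C\sqrt{\ell/d},\qquad\|H-H^S\|_F\le C\ell/\sqrt d. \tag{4.4}$$
When we condition on $A_{TT}$, we use only the bounds on $X_{TT}$ and $H^S$ from (4.1) and (4.4). These depend on $A_{TT}$ alone.

Second, it is enough to control sets of at most $\ell$ coordinates.

**Lemma 4.1.** *Let $\mathcal Y$ be a random family of vectors. Suppose that for each fixed $S$ with $|S|\le\ell$, w.h.p. $\sup_{y\in\mathcal Y}\|y_S\|\le C_0\sqrt{\ell/n}$, uniformly in $S$. Then w.h.p. $\sup_{y\in\mathcal Y}\|y\|_\psi\le CC_0$.*

*Proof.* By Markov's inequality, w.h.p. the bound fails for less than a fraction $1/n$ of the sets of each size $k\le\ell$. Fix $y\in\mathcal Y$, and let $N_k$ count the indices with $ny_i^2>C_0^2\ell/k$. The bound fails on every set of $k$ such indices, so $\binom{N_k}{k}<\binom nk/n$.

Thus $N_1=0$, and $N_k\le k+n^{1-1/k}\le2ne^{-\ell/k}$ for $k\ge2$. For $2\le t\le\ell$, take $k=\lceil\ell/t\rceil$. At most $2ne^{-t/2}$ indices then have $ny_i^2>C_0^2t$. Integrating this tail proves the claim. ∎

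#### Strong eigenvectors

This part follows the leave-one-out method of [1, 14]. Fix $S$ with $|S|\le\ell$. If $y\in\mathbb R^n$ is a function of $A_{TT}$, then w.h.p.
$$\|(Xy)_S\|\le C\sqrt{\ell/n}\,\|y\|+C\epsilon_n\|y\|_\infty. \tag{4.5}$$
To see this, apply Bernstein's inequality to $u'X_{ST}y_T$ for $u$ in a $\frac12$-net of the unit sphere, which has at most $5^\ell$ points, and use $\|X_{SS}\|\le\ell/\sqrt d$. Taking $y$ in an orthonormal basis of $V$ and applying Lemma 4.1 proves the first claim of the theorem.

Fix $|\lambda|\ge\lambda_*$ and a unit vector $v$ in the range of $\Theta\Pi$. Let $X^S$ be $X$ with the rows and columns in $S$ set to zero, and put
$$x=(H-X/\lambda)^{-1}v,\qquad x^S=(H^S-X^S/\lambda)^{-1}v,\qquad\bar x=\bar H^{-1}v .$$
Both inverses have bounded norm by (4.1) and (4.4). The vector $x^S$ is a function of $A_{TT}$, its entries on $S$ are $O(n^{-1/2})$, and $\|x^S-\bar x\|\le C\,\mathrm{err}(\lambda)$. The resolvent identity, (4.4) and (4.5) give
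$$\|x-x^S\|\le\frac C{|\lambda|}\|(X-X^S)x^S\|+C\|(H-H^S)x^S\|\le\frac{C}{|\lambda|}\sqrt{\ell/n}+C\epsilon_n\|x^S\|_\infty .$$

Since $\|x^S\|_\infty\le\|x\|_\infty+\|x-x^S\|$, we may replace $\|x^S\|_\infty$ by $\|x\|_\infty$ on the right. Taking $S=\{i\}$ and maximizing over $i$ gives $\|x\|_\infty\le C\sqrt{\ell/n}$. For general $S$, it follows that
$$\|x-x^S\|\le C\,\mathrm{err}(\lambda)\sqrt{\ell/n},\qquad \|x^S\|_\infty\le C\sqrt{\ell/n}.$$
Applying (4.5) to $x^S-\bar x$, we get
$$\|(X(x-\bar x))_S\|\le C\,\mathrm{err}(\lambda)\sqrt{\ell/n}.$$

This holds for all $v$ and $\lambda$ at once, by linearity in $v$ and a grid of mesh $n^{-2}$ in $1/\lambda$. By (4.2), a strong $x_k$ corresponds to $v=\bar Bx_k/\hat\lambda_k$, which has bounded norm. Lemma 4.1 completes the strong case.

#### Weak eigenvectors

We bound the resolvent of $L$ down to the scale $\ell/n$, by the continuity method used for local laws [7, 10].

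Let $\Sigma_{ij}=\Omega_{ij}(1-\Omega_{ij})/d\asymp1/n$. For $z=E+\mathrm i\eta$, $|T^c|\le2\ell$ and $g\in\mathbb C^T$, define
$$\Psi_i(g)=z\bar h_i-\sum_{j\in T}\Sigma_{ij}g_j\quad(1\le i\le n),\qquad F(g)=\big(|g_j|\Sigma_{jl}|g_l|\big)_{j,l\in T}.$$
Call $g$ a *$\zeta$-solution* if $|1/g_j-\Psi_j(g)|\le\zeta$ for all $j\in T$. The matrix $F$, and conditions like (N1), come from the study of the exact equation in [3].

Write $G^S(z)=[(zH^S-B)_{TT}]^{-1}$, so that $\|G^S\|\le C/\eta$. Fix a constant $\eta_1$ so large that, at $\eta=\eta_1$, both $G^S$ and $F(\mathrm{diag}\,G^S)$ have norm at most one.

**Lemma 4.2.** *In a non-resonant model, there are $E_0\ge0$ and constants $\beta,c_*>0$ with the following properties.*

*(i) W.h.p., $|\hat\lambda_{M_0}|\ge E_0$.*

*(ii) Let $E_0\le|E|\le\lambda_*$ and $0<\eta\le\eta_1$. Every $\beta$-solution with $\|F(g)\|\le1+\beta$ satisfies $|\Psi_i(g)|\ge c_*$ for all $1\le i\le n$.*

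*Proof.* Under (N1), take $E_0=0$. The bound $\|F(g)\|\le2$ gives $n^{-1}\sum_j|g_j|^2\le C$. So $|\Psi_i-\Psi_j|\le Ct$ for the nodes $j$ described in (N1). If $|\Psi_i|\le t$ and $\beta\le t$, then at least $c_1tn-2\ell$ nodes have $|g_j|\ge c/t$. This gives $n^{-1}\sum_j|g_j|^2\ge c/t$, which is impossible for a small constant $t$.

Under (N2), choose $\tilde\theta\propto\theta$ with $\tilde\theta_i\tilde\theta_j\le n\Sigma_{ij}\le\kappa\tilde\theta_i\tilde\theta_j$. Since (N2) is scale-free, we may take $w_i=\tilde\theta_i/\bar h_i\asymp1$. Put $E_0=(2-c_1/2)\bar w$. We have $\|F(g)\|\ge n^{-1}\sum_j\tilde\theta_j^2|g_j|^2$. By Cauchy–Schwarz, for small $\beta$,
$$|\Psi_i(g)|\ge\bar h_i\big(E_0-\kappa w_i\sqrt{1+\beta}\big)\ge c_* .$$

It remains to prove (i) under (N2). The matrix $Y=\bar H^{-1/2}(X-\mathbb EX)\bar H^{-1/2}$ has entries $O(d^{-1/2})$, and off-diagonal variances between $w_iw_j/n$ and $C/n$. Fix $p$ and expand $n^{-1}\mathbb E\,\mathrm{tr}\,Y^{2p}$ over closed walks. The walks that are not double traversals of a tree contribute $o(1)$. There are $\mathrm{Cat}_p$ (the Catalan number) rooted plane trees, and by Jensen's inequality each contributes at least
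$$\prod_{\text{vertices }v}\Big(\frac1n\sum_iw_i^{\deg v}\Big)-o(1)\ge\bar w^{2p}-o(1).$$

Talagrand's inequality for the convex Lipschitz function $(\mathrm{tr}\,Y^{2p})^{1/2p}$ now shows that w.h.p. $n^{-1}\mathrm{tr}\,Y^{2p}\ge\mathrm{Cat}_p\bar w^{2p}-o(1)$. As $\|Y\|\le C$, the $(M_0+K)$th singular value of $Y$ is at least $\mathrm{Cat}_p^{1/2p}\bar w-o(1)$. Up to $o(1)$ in norm, $L-Y$ has rank at most $K$. Since $\mathrm{Cat}_p^{1/2p}\to2$, Weyl's inequality gives (i). ∎

**Lemma 4.3.** *Fix $E$. Let $g(\eta)$, $\eta\in[\eta_2,\eta_1]$, be a continuous path of $\zeta$-solutions with $\mathrm{Im}\,g_j\le0$ and $|g_j|\asymp1$. Suppose $\|F(g(\eta_1))\|\le1$. For each $\beta>0$, if $\zeta$ is a small enough constant, then $\|F(g(\eta))\|\le1+\beta$ along the path.*

*Proof.* We may assume $\beta$ is small. With $\varphi=-\mathrm{Im}\,g$, the imaginary part of the equation reads
$$\varphi_j/|g_j|^2=\eta\bar h_j+(\Sigma\varphi)_j+O(\zeta).$$
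Multiply by $|g_j|$ and pair with the Perron vector of $F(g)$, whose entries are comparable by (F3). If $\|F(g)\|\ge1+\beta/2$, we obtain $\eta+\beta n^{-1}\sum_j\varphi_j\le C\zeta$. The same equation then gives $\|\varphi\|_\infty\le C\zeta/\beta$.

If the claim fails, there is an interval on which $\|F\|$ stays in $[1+\beta/2,1+\beta]$ and attains both values. Let $g$ be a point of the path on this interval with $\|F(g)\|=1+\beta$. The map $g\mapsto\|F(g)\|$ is $C$-Lipschitz in the sup norm. So for any $t\le c\beta$, the interval contains a point $\tilde g$ with $\|\tilde g-g\|_\infty=t$. Subtracting the two equations gives, entry-wise,
$$\tilde g-g=g\tilde g\,\Sigma(\tilde g-g)+O(\zeta)=|g|^2\,\Sigma(\tilde g-g)+O(t^2+\zeta).$$
Hence $y=(\tilde g-g)/|g|$ satisfies $\|(I-F(g))y\|_\infty\le C(t^2+\zeta)$.

By (F3), $\|(I-F(g))^{-1}\|\le C/\beta$. The same bound holds in the sup norm, because $\|F(g)y\|_\infty\le C\|y\|/\sqrt n$. Therefore $t\le C(t^2+\zeta)/\beta$. This is false when $t$ is a small multiple of $\beta$ and $\zeta$ is a much smaller multiple of $\beta^2$. ∎

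The next lemma handles the randomness, including the dependence of $H$ on $A$.

**Lemma 4.4.** *Given constants $\Gamma\geq1$ and $\zeta>0$, let $\eta_0=C_1\ell/n$ with $C_1$ large enough. Fix $S_0\subset S$ with $|S|\le2\ell$, a unit vector $u\in\mathbb R^S$, and $z$ with $|E|\le\lambda_*$ and $\eta_0\le\eta\le\eta_1$. Put*
$$T=S^c,\qquad y=B_{TS}u,\qquad\tilde G=[(zH^{S_0}-B)_{TT}]^{-1}.$$
*W.h.p. the following implication holds. If $\|G^S(E+\mathrm i\eta')\|_{\max}\le3\Gamma$ for all $\eta'\in[\eta,\eta_1]$, then*
$$\|\tilde G-G^S\|_{\max}+\|\tilde Gy\|_\infty+\Big|y'\tilde Gy-\sum_{i\in S}u_i^2\sum_{j\in T}\Sigma_{ij}G^S_{jj}\Big|\le\zeta .$$

*Proof.* Condition on $A_{TT}$ and assume the hypothesis. Write $G=G^S(z)$ and $\varrho=\ell/(n\eta)\le1/C_1$. Split $y=y_0+y_1$, with $y_0=\bar B_{TS}u$ and $y_1=X_{TS}u$. The constants below do not depend on $C_1$.

*The noise.* The Ward identity $-\mathrm{Im}\,G=\eta\,G^*H^S_{TT}G$ gives $\|Ge_j\|^2\le C/\eta$. The entries of $y_1$ are independent and centered. They are bounded by $\sqrt{2\ell/d}$ and have variances $\sum_iu_i^2\Sigma_{ij}\le C/n$. Bernstein's inequality and (F2) give
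$$\|Gy_1\|_\infty+\Big|y_1'Gy_1-\sum_{i,j}u_i^2\Sigma_{ij}G_{jj}\Big|\le C(\sqrt\varrho+\epsilon_n).$$

*The mean.* Each column of $\bar B_{TS}$ is a bounded multiple of the average of the columns of $\bar B_{TT}$ in the same community. So $y_0=\bar B_{TT}f$ with $\|f\|_\infty\le C\sqrt\ell/n$. Put $q=(zH^S-X)_{TT}f$. Then $\|q\|\le C\sqrt{\ell/n}$ and $Gy_0=Gq-f$. It follows that
$$\|Gy_0\|_\infty\le C\sqrt\varrho,\qquad\sqrt{\ell/n}\,\|Gy_0\|\le C\varrho,$$
$$|y_0'Gy_0|=|q'Gq-q'f-f'y_0|\le C(\varrho+\epsilon_n).$$
Bernstein's inequality then gives $|y_1'Gy_0|\le C(\varrho+\epsilon_n)$.

*The degrees.* We have $\tilde G^{-1}=G^{-1}+zZ$, where $Z=(H^{S_0}-H^S)_{TT}$ is diagonal. Its entries are independent and centered, with $|Z_{jj}|\le2\ell/d$ and variances at most $C\ell/(dn)$.

Let $L^S=(H^S_{TT})^{-1/2}B_{TT}(H^S_{TT})^{-1/2}$ and $J=(H^S_{TT})^{-1/2}|z-L^S|^{-1/2}$. Then $G=JQJ'$ with $Q$ unitary, and
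$$\tilde G=J(Q^{-1}+zJ'ZJ)^{-1}J' . \tag{4.6}$$
Clearly $\|J\|^2\le C/\eta$. From $|t+\mathrm i\eta|^{-1}\le C+C\int_\eta^{\eta_1}(t^2+\eta'^2)^{-1}d\eta'$, we get
$$\|J'e_j\|^2\le C+C\int_\eta^{\eta_1}|\mathrm{Im}\,G^S_{jj}(E+\mathrm i\eta')|\,\frac{d\eta'}{\eta'}\le C\ell .$$

The sum $J'ZJ=\sum_jZ_{jj}J'e_je_j'J$ therefore has terms of norm at most $C\ell^2/d$, and matrix variance at most $C\ell^2/(dn\eta)\le C\ell/d$. The matrix Bernstein inequality gives $\|J'ZJ\|\le C\ell/\sqrt d$. Applied to $\sum_jy_1(j)J'e_j$, it gives $\|J'y_1\|\le C\ell$. Also, $y_0=q-G^{-1}f$ and $\|J'G^{-1}\|\le Cd^{1/4}$, so $\|J'y_0\|\le C$.

By (4.6), $|p_1'(\tilde G-G)p_2|\le C\epsilon_n$ whenever each of $p_1,p_2$ is $y$ or a coordinate vector. The total error is at most $C(C_1^{-1/2}+\epsilon_n)\le\zeta$. ∎

*Completion of the proof of Theorem 4.1.* Let $\Gamma=\max(1,2/c_*)$, and let $\zeta$ be a small constant. Fix $E$ with $E_0\le|E|\le\lambda_*$, and $S_0$ with $|S_0|\le\ell$. Write $G=G^{S_0}$ and $g=\mathrm{diag}\,G$.

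We decrease $\eta$ from $\eta_1$ to $\eta_0$ along a grid of mesh $n^{-3}$. The induction hypothesis is that all entries of $G$, and of every $G^{S_0\cup\{i\}}$, are at most $3\Gamma$ in modulus on $[\eta,\eta_1]$. It holds at $\eta_1$.

Apply Lemma 4.4 with $S=S_0\cup\{i\}$ and $u=e_i$. The Schur complement formulas are
$$\frac1{G_{ii}}=zH^{S_0}_{ii}-y'\tilde Gy,\qquad G_{ji}=G_{ii}(\tilde Gy)_j,\qquad G_{jl}=\tilde G_{jl}+G_{ii}(\tilde Gy)_j(\tilde Gy)_l .$$
So the off-diagonal entries of $G$ are $O(\zeta)$, and $G^{S}$ agrees with $G_{TT}$ entry-wise up to $O(\zeta)$. Moreover, $g$ is an $O(\zeta)$-solution, which implies $|g_j|\asymp1$. These statements extend between grid points, since the resolvents are $Cn^2$-Lipschitz in $\eta$.

Lemmas 4.3 and 4.2 now give $|\Psi_i(g)|\ge c_*$ for all $i\le n$, and hence $|g_j|\le\Gamma$. All entries in the induction hypothesis are thus at most $2\Gamma$, and the induction proceeds to the next grid point.

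We have shown the following for each fixed $S$ with $|S|\le\ell$. W.h.p., $\|G^S\|_{\max}\le3\Gamma$ on $[\eta_0,\eta_1]$, and $|\Psi_i(\mathrm{diag}\,G^S)|\ge c_*$ for all $i$ at $z=E+\mathrm i\eta_0$.

Now apply Lemma 4.4 with $S_0=\emptyset$, for $u$ in a $\frac14$-net of the unit sphere of $\mathbb R^S$. Treating real and imaginary parts separately, we find that $G=(zH-B)^{-1}$ satisfies, in spectral norm,
$$(G_{SS})^{-1}=zH_{SS}-B_{SS}-B_{ST}\tilde GB_{TS}=\mathrm{diag}\big(\Psi_i(\mathrm{diag}\,G^S)\big)_{i\in S}+O(\zeta).$$
Hence $\|G_{SS}\|\le2/c_*$. Since $-\mathrm{Im}\,G=\sum_k\eta_0|z-\hat\lambda_k|^{-2}x_kx_k'$, every $k$ with $|\hat\lambda_k-E|\le\eta_0$ satisfies
$$\|(x_k)_S\|^2\le2\eta_0\|G_{SS}\|\le C\ell/n .$$

A grid in $E$, Lemma 4.2(i) and Lemma 4.1 give $\|x_k\|_\psi\le C$ for all weak $k\le M_0$. For these $k$, (4.2) shows that $\bar Bx_k$ has bounded norm. It lies in the range of $\Theta\Pi$, so its entries are $O(n^{-1/2})$. Using (4.2) again, $\|Xx_k\|_\psi\le C$. ∎

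### 4.2 Proof of Theorems 2.2 and 3.1

Let $\Xi$ be the matrix of retained eigenvectors. For both algorithms, the discarded eigenvalues are $O(1)$ by (4.1) and Weyl's inequality. For trimmed SCORE+, at most $K$ indices are retained, and all are strong.

*The denominators.* We have $\|L-\bar L\|\le C\sqrt\ell$. By (F3) and the Davis–Kahan theorem, $\hat\lambda_1\asymp\sqrt d$ and, after a choice of sign, $\|x_1-x^*\|\le C\sqrt{\ell/d}$. Also, $x^*\in V$ and $\bar B_i'x^*\asymp\|\bar B_i\|\asymp\sqrt{d/n}$. By Theorem 4.1, the entries of $Xx_1$ and $Xx^*$ are $O(\sqrt{\ell/n})$. Hence
$$B_i'x_1,\quad\bar B_i'x_1,\quad B_i'x^*\quad\text{all equal}\quad\big(1+O(\sqrt{\ell/d})\big)\,\bar B_i'x^* . \tag{4.7}$$

Put $\hat\Phi(y)=\sqrt d\,H^{-1/2}y/(y'x_1)$ and $\hat r_i=\Xi'\hat\Phi(B_i)$. Then $\hat r_i(k)=\sqrt d\,\hat\lambda_k\hat\xi_k(i)/[\hat\lambda_1\hat\xi_1(i)]$, so SCORE+ is $k$-means applied to the $\hat r_i$. For $i\in\mathcal C_a$, let $\hat v_a=\hat\Phi(\bar B_i)$ and $c_a=\Xi'\hat v_a$. Direct calculation gives
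$$\hat\Phi(B_i)-\hat v_a=\frac{\sqrt d}{B_i'x_1}\Big(H^{-1/2}X_i-\frac{X_i'x_1}{\sqrt d}\,\hat v_a\Big),\qquad\|\hat v_a\|\le C\sqrt d. \tag{4.8}$$
The same identity holds for $\Phi$, with $(\bar H,x^*,v_a)$ in place of $(H,x_1,\hat v_a)$.

*The centers.* Coordinates $a$ and $b$ of $tPe_b-Pe_a$ sum to $(t-1)(1+P_{ab})$. So $|t-1|\le2\|tPe_b-Pe_a\|$, and thus $\|tPe_b-Pe_a\|\ge c\|P(e_b-e_a)\|$ for every $t$.

Let $y_a=\Theta\Pi Pe_a/\|\theta\|$ and $e=y_b-y_a$. Then
$$\hat v_b-\hat v_a=\frac{\sqrt d}{y_b'x_1}\,H^{-1/2}\Big(e-\frac{e'x_1}{y_a'x_1}\,y_a\Big),$$
and similarly for $\Delta=v_b-v_a$. These two observations give
$$s_{ab}\asymp\sqrt d\,\|P(e_a-e_b)\|\ge s_n,\qquad \|\hat v_b-\hat v_a-\Delta\|\le C\epsilon_ns_{ab}.$$

As in [18], averaging columns over a community shows that $\hat v_a=H^{-1/2}\bar BH^{-1/2}y$ for some $\|y\|\le C$. So $\|\hat v_a-Ly\|\le C$, and
$$\|\Xi c_a-\hat v_a\|\le C,\qquad|c_a(k)|\le C(1+|\hat\lambda_k|).$$

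By (4.8), the true labels with centers $c_a$ have $k$-means cost at most $Cn\sum_k\|Xx_k\|^2\le Cn$. The optimal cost is no larger, and $|\mathcal C_a|\ge c_0n$. So each $c_a$ is within distance $C$ of a $k$-means center $\hat c_a$. These centers are distinct when $s_n\ge C$, and we label the clusters accordingly. For $\hat\Delta=\hat c_b-\hat c_a$, we obtain
$$\|\Xi\hat\Delta-\Delta\|\le C\iota s_{ab},\qquad|\hat\Delta(k)|\le C\min\{s_{ab},\,1+|\hat\lambda_k|\}. \tag{4.9}$$

*The decision rule.* Define
$$\hat\phi=H^{-1/2}\Xi\hat\Delta-\frac{\hat v_a'\Xi\hat\Delta}{\sqrt d}\,x_1,\qquad\phi=\bar H^{-1/2}\Delta-\frac{v_a'\Delta}{\sqrt d}\,x^* .$$
Then $\phi\in V$, $\|\phi\|\le Cs_{ab}$ and $\|\hat\phi-\phi\|\le C\iota s_{ab}$. By (4.8), for $i\in\mathcal C_a$,
$$t_{ib}=\frac{\sqrt d\,X_i'\phi}{B_i'x^*},\qquad\langle\hat r_i-c_a,\hat\Delta\rangle=\frac{\sqrt d\,X_i'\hat\phi}{B_i'x_1}.$$
Since $\|X\phi\|_\psi\le Cs_{ab}$, the first identity gives $\mathrm{Orc}(1/4)\le e^{-cs_n^2}$. With (4.7) and (4.9), the second gives
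$$\frac{\|\hat r_i-\hat c_a\|^2-\|\hat r_i-\hat c_b\|^2}{2}=(1+O(\epsilon_n))\Big[t_{ib}+O\big(\sqrt n\,|X_i'(\hat\phi-\phi)|\big)\Big]-\Big(\frac12+O(\iota)\Big)s_{ab}^2 .$$

Call $i$ *exceptional* if $\sqrt n|X_i'(\hat\phi-\phi)|\ge c\varepsilon s_{ab}^2$ for some $b$. Let $\varepsilon\ge C\iota$. A node that is not exceptional is labeled correctly if it is not counted in $\mathrm{Orc}(\varepsilon)$. It is labeled incorrectly if it is counted in $\mathrm{Orc}(-\varepsilon)$.

*The exceptional nodes.* Write $\hat\phi=\sum_k\alpha_kx_k$. By (4.9) and $s_{ab}\le C\hat\lambda_1$, we have $|\alpha_k|\le C\min\{s_{ab},1+|\hat\lambda_k|\}$. So $|\alpha_k|\,\mathrm{err}(\hat\lambda_k)\le C\iota s_{ab}$. Decompose
$$X(\hat\phi-\phi)=X\Big(\sum_k\alpha_k\bar x_k-\phi\Big)+\sum_{k\text{ strong}}\alpha_kX(x_k-\bar x_k)+\sum_{k\text{ weak}}\alpha_kXx_k .$$

The vector in the first parentheses lies in $V$, and by (4.3) its norm is at most $C\iota s_{ab}$. By Theorem 4.1, the first two terms have $\psi$-norm at most $C\iota s_{ab}$. The third term obeys the same bound in a non-resonant model, and it is absent for trimmed SCORE+. In these two cases, the exceptional fraction is at most $C\exp(-c\varepsilon^2s_n^2/\iota^2)$.

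In general, the third term has Euclidean norm at most $C$. By Chebyshev's inequality, it adds at most $C\varepsilon^{-2}s_n^{-4}$ to the exceptional fraction.

Finally, taking $\varepsilon=1/4$ shows that our labeling has error less than $c_0/2$ when $s_n\ge C$. It is therefore the minimizing permutation in $\mathrm{Hamm}$. ∎

### 4.3 Proof of Corollary 2.1

For $\delta=0$, the $w_i$ are equal up to factors $1+o(1)$, and $\kappa\to1$. So (N2) holds. Also, $x^*$ is a constant vector.

Put $\varphi=(p_b-p_a)/p$ and $\varepsilon=\sqrt\iota$. The event $t_{ib}\ge(\frac12-\varepsilon)s_{ab}^2$ becomes
$$\sum_jA_{ij}\big(\varphi(j)-p_a'\varphi\big)\ge(\tfrac12-\varepsilon)\,d_i\chi_{ab}^2 .$$
The vector $\varphi$ is constant on communities, so $\|\varphi\|_\infty\le C\chi_{ab}\to0$. The left side has mean $o(1)$ and variance at most $(1+o(1))\bar d_i\chi^2_{ab}$. Moreover, $\bar d_i\chi_{ab}^2\asymp s_{ab}^2\to\infty$, and w.h.p. $d_i=(1+o(1))\bar d_i$.

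Bernstein's inequality bounds the probability of the event by $\exp(-(1-o(1))\bar d_i\chi_{ab}^2/8)+o(n^{-3})$. The remainder $R=Ce^{-cs_n^2/\iota}$ is negligible, because the claimed bound is at least $e^{-Cs_n^2}$. ∎

### 4.4 Proof of Theorem 2.1

In $\mathcal M_n(\rho,\nu,s)$, we have $\bar d_i=(1+O(\nu))\theta_i\|\theta\|_1$ and $\kappa=1+O(\nu)$. Hence
$$\kappa\,\frac{\max_iw_i}{\min_iw_i}\le(1+O(\nu))(1-\gamma+\gamma\rho).$$
The last factor is less than 2 exactly when $\rho<2+1/\delta$. In that case (N2) holds for small $\nu$. Theorem 2.2 with $\varepsilon=1/4$ gives part (a), and also the upper bound in part (b). We now prove the lower bound.

**Step 1: The model.** Fix $\rho_1\in(2+1/\delta,\rho)$ and a small constant $\vartheta_0$. Take $K$ communities of equal size. In each, a fraction $\omega^2$ of the nodes are *hubs*, with $\vartheta_i=\rho_1\vartheta_0$. The other nodes have $\vartheta_i=\vartheta_0$. Here $\omega\in[c_2s^{-2}/2,\,c_2s^{-2}]$ is chosen so that $\omega^2n/K$ is an integer. The small constant $c_2$ is fixed at the end, and the constants in the estimates below do not depend on it.

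Let $q_1,\dots,q_K$ be an orthonormal basis for the uniform measure on $\{1,\dots,K\}$. Take $q_1=\mathbf 1$, and let $q_K$ be a positive multiple of $(1,-2,1,0,\dots,0)$. View these as functions of the nodes through their labels, and set
$$\Omega_{ij}=\vartheta_i\vartheta_j\Big[1+\frac{\alpha}{\sqrt n}\sum_{k=2}^{K-1}q_k(i)q_k(j)+\frac{\alpha_0}{\sqrt n}\,q_K(i)q_K(j)\Big].$$
Here $\alpha$ is a large constant times $s$, and $\alpha_0\asymp1$ is chosen in Step 2.

No vector $e_a-e_b$ is parallel to $q_K$. So, after normalizing the diagonal of $P$, we have $1-P_{ab}\asymp\alpha/\sqrt n$ for all $a\ne b$, and $\theta_i=(1+o(1))\vartheta_i$. The model therefore belongs to $\mathcal M_n(\rho,\nu,s)$, with $s_n\asymp s$ and $d\asymp n$.

We have $\bar d_i=\vartheta_i\sum_j\vartheta_j$ exactly. Multiplying $H$ and $\bar H$ by a common factor of order one does not change the $\hat r_i$. We choose the factor so that $d\bar h_i^2=n\vartheta_0^2(1-\vartheta_0^2)$ for non-hubs. Up to factors $1+O(s/\sqrt n)$, an off-diagonal entry of $\bar H^{-1/2}X\bar H^{-1/2}$ then has variance $1/n$, $r/n$ or $r_1/n$, according as it involves zero, one or two hubs. Here $r_1$ is a positive constant and, for small $\vartheta_0$,
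$$r=(1-\gamma+\gamma\rho_1)\,\frac{1-\rho_1\vartheta_0^2}{1-\vartheta_0^2}>2 .$$

Rescale these entries, and insert independent scaled signs on the diagonal, to obtain a centered matrix $Y$ with exactly this variance profile. Let $f$ be the unit vector proportional to $\bar H^{-1/2}\vartheta$. Let $U$ have the entry-wise products $fq_1,\dots,fq_K$ as its columns; they are orthonormal. By (F1) and (4.1), w.h.p.
$$L=\hat U\,\mathrm{diag}(\mu)\,\hat U'+\hat Y,\qquad\|\hat U-U\|+\|\hat Y-Y\|\le n^{-1/3},$$
where $\hat U=H^{-1/2}\bar H^{1/2}U$ and $\hat Y=H^{-1/2}XH^{-1/2}$. Here $\mu=c_3(\sqrt n,\alpha,\dots,\alpha,\alpha_0)$, and $c_3\asymp1$ does not depend on $\alpha_0$.

**Step 2: The noise spectrum.** Let $m_1$ and $m_2$ be the functions of the form $\int(z-t)^{-1}\pi(dt)$, with $\pi$ a probability measure, that solve
$$\frac1{m_1}=z-(1-\omega^2)m_1-\omega^2rm_2,\qquad\frac1{m_2}=z-(1-\omega^2)rm_1-\omega^2r_1m_2 .$$
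Let $\mathcal I$ be the union of the supports of the two measures. Let $\mathsf M(z)$ be diagonal, with $m_2$ at the hubs and $m_1$ elsewhere. Put $\mathcal G(z)=(z-Y)^{-1}$.

We use Theorem 2.1 and Corollary 2.3 of Erdős, Krüger and Schröder [6]. They apply because the entries of $\sqrt n\,Y$ are independent, centered and bounded, and they give a constant $c_4>0$ with the following properties. W.h.p., the spectrum of $Y$ is within $n^{-c_4}$ of $\mathcal I$. For deterministic unit vectors $x,y$, w.h.p.
$$|x'(\mathcal G(z)-\mathsf M(z))y|\le n^{-1/3} \tag{4.10}$$
for all bounded $z$ with $\mathrm{Im}\,z\ge0$ and $\mathrm{dist}(z,\mathcal I)\ge2n^{-c_4}$. We take the exponent in $s\le n^c$ so small that $\omega\ge n^{-1/100}$ and $\omega^4\ge n^{-c_4/2}$.

Taking imaginary parts in the equations gives $(1-\omega^2)|m_1|^2\le1$ and $\omega^2r_1|m_2|^2\le1$. So for bounded $z$ we have $|m_1|\asymp1$, and
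$$z=m_1+\frac1{m_1}+O(\omega),\qquad\frac1{m_2}=z-rm_1+O(\omega),\qquad U'\mathsf MU=m(z)I_K, \tag{4.11}$$
where $m(z)=f'\mathsf M(z)f=m_1(z)+O(\omega)$.

Put $m_0=(r-1)^{-1/2}<1$ and $z_0=m_0+1/m_0=rm_0$. Let $z_+=z_0+C\omega$ with $C$ large. For real $z\ge z_+$, the fixed-point map of the two equations does not increase the pair $(m_0,1/\omega)$. Its iterates from zero are therefore increasing and bounded by this pair. They are power series in $1/z$ with nonnegative coefficients, which increase to the moment expansions of $m_1$ and $m_2$. Hence $\mathcal I\subset[-z_+,z_+]$, and $0<m_1\le m_0$ and $m_2>0$ on $(z_+,\infty)$.

On $(0,m_0]$, the derivative of $t+1/t$ is at most $2-r<0$. So (4.11) gives
$$m_1(z)=m_0+O(\omega),\qquad m_2(z)\asymp1/\omega\qquad\text{for real }z>z_+\text{ with }z-z_0=O(\omega). \tag{4.12}$$

By (4.11), there is a constant $C_2$ such that $|m(z)-m(\tilde z)|\le\omega$ implies $|z-\tilde z|\le C_2\omega$, for $|z|,|\tilde z|\le z_0+1$. We now tune the weak eigenvalue. Put $z_1=z_++(C_2+2)\omega$, and choose $\alpha_0$ so that
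$$\mu_K=1/m(z_1).$$

Let $\hat{\mathcal G}(z)=(z-\hat Y)^{-1}$. For bounded $z$ at distance at least $\omega^4$ from $[-z_+,z_+]$, (4.10) and the resolvent identity give, w.h.p.,
$$N(z):=\mathrm{diag}(\mu)^{-1}-\hat U'\hat{\mathcal G}(z)\hat U=\mathrm{diag}\big(\mu_k^{-1}-m(z)\big)+O(n^{-1/4}). \tag{4.13}$$
The first $K-1$ diagonal entries are bounded away from zero, since $\mu_k\ge cs$ for $k<K$.

**Step 3: The extra eigenvectors.** For $k>K$, we have $|\hat\lambda_k|\le\|\hat Y\|\le z_++\omega$. Put $z=\hat\lambda_k+\mathrm i\omega^4$ and $y=\mathrm{diag}(\mu)\hat U'\hat\xi_k$. The eigenvalue equation gives
$$N(z)y=\mathrm i\omega^4\hat U'\hat{\mathcal G}(z)\hat\xi_k .$$
By the Ward identity, $\|\hat{\mathcal G}(z)\hat U\|^2\le C\omega^{-4}$, so the right side is $O(\omega^2)$. The choice of $z_1$ ensures $|m(z_1)-m(z)|\ge\omega$, so $\|N(z)^{-1}\|\le C/\omega$. Therefore
$$\|U'\hat\xi_k\|\le C\omega\qquad(k>K). \tag{4.14}$$

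**Step 4: The resonant eigenvector.** Near $z_1$ we have $m'(z)\le-c$, because $m$ is the transform of a probability measure on $[-z_+,z_+]$. By (4.13), $\det N$ has opposite signs at $z_1\pm n^{-1/5}$. Its zeros are eigenvalues of $L$, as in [5].

The first $K-1$ eigenvalues of $L$ are at least $cs$, and at most $K$ eigenvalues exceed $\|\hat Y\|$ in modulus. So the zero just found is $\hat\lambda_K$. The kernel of $N(\hat\lambda_K)$ contains a vector $y=e_K+O(n^{-1/4})$, and $\hat\xi_K\propto\hat{\mathcal G}(\hat\lambda_K)\hat Uy$.

Write $u=Ue_K$ and $\mathcal G=\mathcal G(z_1)$. We have $\|\mathcal Gu\|\ge u'\mathcal Gu\ge c$. By (4.10)–(4.12),
$$\|\mathcal Gu\|^2\le\omega^{-1}u'[\mathcal G(z_1-\omega)-\mathcal G(z_1)]u\le C .$$
After a choice of sign, we obtain, in Euclidean norm,
$$\hat\xi_K=\frac{\mathcal Gu}{\|\mathcal Gu\|}+O(n^{-1/6}),\qquad U'\hat\xi_K=\frac{m(z_1)}{\|\mathcal Gu\|}\,e_K+O(n^{-1/6}). \tag{4.15}$$

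Fix a hub $i\in\mathcal C_1$. Let $y^{(i)}=(z_1-Y^{(i)})^{-1}u^{(i)}$, where $Y^{(i)}$ and $u^{(i)}$ omit index $i$. The Schur complement formulas give
$$(\mathcal Gu)_i=\mathcal G_{ii}\Big(u_i+\sum_{j\ne i}Y_{ij}y^{(i)}_j\Big),\qquad y^{(i)}_j=(\mathcal Gu)_j-\frac{\mathcal G_{ji}}{\mathcal G_{ii}}(\mathcal Gu)_i .$$
By (4.10) and (4.12), w.h.p. $\mathcal G_{ii}\ge c/\omega$, $\|\mathcal G\|\le1/\omega$ and $\|\mathcal Gu\|_\infty\le2n^{-1/3}$. So w.h.p. $\|y^{(i)}\|\asymp1$ and $\|y^{(i)}\|_\infty\le Cn^{-1/3}$.

Condition on $Y^{(i)}$. By the Berry–Esseen theorem, $\sqrt n\sum_jY_{ij}y_j^{(i)}$ is within $o(1)$ in Kolmogorov distance of a centered normal variable with variance of order one. Also, $\sqrt n|u_i|\le C$. So $(\mathcal Gu)_i\le-c/(\omega\sqrt n)$ with probability at least $c$.

The error term in (4.15) reaches this order at only $o(\omega^2n)$ nodes. Hence the set
$$\mathcal B=\{i\in\mathcal C_1:\ \hat\xi_K(i)\le-c/(\omega\sqrt n)\}\qquad\text{satisfies}\qquad\mathbb E|\mathcal B|\ge c\,\omega^2n. \tag{4.16}$$

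**Step 5: Most nodes in $\mathcal B$ are misclassified.** The Perron eigenpair of $\bar L$ is $(\mu_1,f)$. By (4.7), with $c_5=\sqrt d/\mu_1\asymp1$,
$$\hat r_i(k)=\big(1+O(n^{-1/3})\big)\,c_5\hat\lambda_k\hat\xi_k(i)/f_i .$$

Let $k\ge K$. Then $\sum_i\hat r_i(k)^2\le Cn$. By Theorem 2.2, each estimated cluster differs from its community in at most $Cn/s^4$ nodes. By Cauchy–Schwarz, $\hat c_a(k)$ is within $C/s^2$ of the average of $\hat r_i(k)$ over $\mathcal C_a$.

The vector with entries $1/(nf_i)$ is within $O(\omega)$ of $f$ in norm, and $K\mathbf 1_{\mathcal C_a}=\sum_jq_j(a)q_j$. Therefore
$$\hat c_a(k)=c_5\hat\lambda_k\sum_{j=1}^Kq_j(a)\,(U'\hat\xi_k)_j+O(s^{-2}).$$
Put $\hat\Delta=\hat c_2-\hat c_1$. Since $q_K(2)<q_K(1)$, (4.14), (4.15) and (4.9) give
$$\hat\Delta(K)\le-c,\qquad|\hat\Delta(k)|\le Cs^{-2}\ \ (k>K),\qquad\|\hat\Delta\|\le Cs .$$

We bound the contributions to $\langle\hat r_i-\hat c_1,\hat\Delta\rangle$ for $i\in\mathcal B$.

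- The indices $k<K$ are strong. By (4.8) and Theorem 4.1, $|\hat r_i(k)-\hat c_1(k)|\le Cs$ for all but $Cne^{-cs^2}$ nodes of $\mathcal C_1$. For the remaining nodes, these coordinates contribute $O(s^2)$.
- For $k>K$, we have $|\hat r_i(k)|\le s^4$ for all but $Cn/s^8$ nodes. For the remaining nodes, these coordinates also contribute $O(s^2)$.
- Coordinate $K$ contributes at least $c/\omega$.

So, apart from $Cn/s^8$ nodes, every $i\in\mathcal B$ satisfies
$$\langle\hat r_i-\hat c_1,\hat\Delta\rangle-\tfrac12\|\hat\Delta\|^2\ge c/\omega-Cs^2>0,$$
once $c_2$ is small enough. Such a node is closer to $\hat c_2$ than to $\hat c_1$, and is misclassified. By (4.16),
$$\mathbb E[\mathrm{Hamm}]\ge c\,\omega^2-Cs^{-8}-o(n^{-3})\ge c\,s^{-4}$$
for all $s$ above a large constant. ∎
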